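# THE WALL-CLOCK PRICE OF STAGEWISE ACCUMULATION IN PIPELINE-PARALLEL TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PipeTempo gives the $S$ stages of a pipeline the accumulation intervals $S-1,\dots,2,1,1$, and its progress is measured in microbatches. We determine what these unequal intervals cost in time. Under one-forward-one-backward (1F1B) execution, the time lost to optimizer steps is the weight of a heaviest increasing chain in a point set defined by divisibility. We prove that this deterministic set has the same longest-chain constant, 2, as a random permutation. If every stage needs time $\rho$ per microbatch for its optimizer, PipeTempo therefore loses $(2+o(1))\rho\sqrt S$ per microbatch. Rounding the intervals up to powers of two reduces the loss to at most $2\rho$ and preserves the staleness and storage guarantees. We also find the fastest execution of PipeTempo's zero-delay reference. Its slowdown has order $S/((\log S)^{0.086\ldots}(\log\log S)^{3/2})$. Rounding the intervals down to powers of two reduces it to at most $\log_2S+1$, and no schedule with windows at most as long as PipeTempo's is faster.

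## 1 INTRODUCTION

We prove that *a pipeline can become slower, by an unbounded factor, when its stages update less often*. The cause is that stages with unrelated update periods pause at different times, and the pauses add up.

PipeTempo (Anonymous, 2026) makes this issue concrete. PipeDream updates every stage after each microbatch, and PipeDream-2BW gives all stages one accumulation window (Narayanan et al., 2019; 2021a). PipeTempo gives each stage the shortest window that keeps its staleness at one update, so its windows run through consecutive integers. Its theory counts microbatches and its experiments match token budgets. Neither charges for the time an optimizer step takes, although a step can include an orthogonalization and a gradient exchange between replicas.

The same paper introduces a *zero-delay reference*, which keeps these windows and removes the staleness. The reference trains better at large batches, but its authors set it aside as not executable by a pipeline. It can be executed if stages are allowed to wait, and then its running time measures what the one stale update buys.

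Both cases lead to one question: *How much time does a pipeline lose because its stages keep different tempos?*

**Contributions.** **(i) An exact running-time formula and a remedy.** The 1F1B running time is a heaviest-chain problem (Proposition 1). Power-of-two windows keep the overhead within twice that of the busiest stage, for all step costs and depths (Proposition 2).

**(ii) A sharp square-root law.** With PipeTempo's windows, the worst-case factor is $(2+o(1))\sqrt S$ instead of two. With equal step costs and a minimum window $m$, it is $(2+o(1))\sqrt m$ (Theorem 1). This is our main result.

**(iii) The price of zero delay.** The reference is only $(\log S)^{0.086\ldots+o(1)}$ times faster than processing one microbatch at a time. Shorter, nested windows make it almost $S/\log_2S$ times faster, and we find the exact optimum (Theorem 2).

## 2 Related Work

The standard bubble calculation gives $(S-1)/m$ idle time per microbatch when all stages flush after $m$ microbatches (Narayanan et al., 2021b). Qi et al. (2024) reduce this bubble and avoid a global barrier at the optimizer step. Recent analyses of asynchronous schedules bound staleness or version inconsistency (Ilin & Richtárik, 2026; Elam et al., 2026). We know of no running-time analysis for stage-dependent windows. The immediate bounds on the overhead, namely the largest stage load and the sum of the loads, can differ by a factor of $S$.

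Several of our ideas have precedents. Last-passage formulas describe queues in series (Glynn & Whitt, 1991), and increasing subsequences describe airplane boarding (Bachmat et al., 2009). Those models have independent random inputs. Ours has none, and controlling its arithmetic dependence is the main work. Petrini et al. (2003) observed that uncoordinated periodic interruptions slow parallel machines. Power-of-two periods are a classical coordination device in inventory theory (Roundy, 1985). The constant 2 for random points is due to Logan & Shepp (1977) and Vershik & Kerov (1977). The number-theoretic estimate in Theorem 2 is Ford's (2008).

## 3 Running Time of Stagewise Accumulation

**Pipeline execution.** We index stage $s$ by its delay $d=S-s\in\{0,\dots,S-1\}$. Write $F_d^j$ and $B_d^j$ for its forward and backward passes on microbatch $j\ge0$. They take times $f,b>0$ with $f+b=1$, and transfers are free. A microbatch runs forward from $d=S-1$ to $d=0$ and then backward. Under 1F1B, stage $d$ uses the order

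$$F_d^0,\dots,F_d^d,\ B_d^0,\ F_d^{d+1},\ B_d^1,\ F_d^{d+2},\dots$$

Each operation starts as early as possible.

Let $U_d$ be the set of $t\ge1$ such that stage $d$ takes an optimizer step after $B_d^{t-1}$. The step takes time $c_d\ge0$ and must finish before $F_d^{t+d}$, which reads the new weights. A window $m_d$ means $U_d=\{m_d,2m_d,\dots\}$. PipeTempo uses $m_d=\max\{1,d\}$.

**Updates as points.** Represent the update $t\in U_d$ by the point $(t,t+d)$, with weight $c_d$. We say that it lies on *row* $d$. A *chain* is a sequence of points that increases strictly in both coordinates.

**Proposition 1** (Running time)**.** *In a continuing run, the first $T$ microbatches finish at time $T+S-1+C_T$, where $C_T$ is the largest weight of a chain of updates with $t<T$.*

*Proof.* The finishing time is the length of a longest dependency path from $F_{S-1}^0$ through $B_{S-1}^{T-1}$. Give $F_d^j$ the nominal start time $j+(S-1-d)f$, and $B_d^j$ the nominal start time $j+Sf+db$. Along each edge, nominal time increases by exactly the duration of the earlier pass. The only exceptions are the warm-up edges $F_d^j\to F_d^{j+1}$, where it increases by more. So the passes on a path take at most $T+S-1$, with equality if the path has no warm-up edge.

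Label both $F_d^{t+d-1}$ and $B_d^{t-1}$ by $(t,t+d)$. No edge decreases either coordinate. The edge $B_d^{t-1}\to F_d^{t+d}$, which carries the update $(t,t+d)$, increases both. Hence the updates on a path form a chain with $t<T$.

Conversely, let $(t,t+d)$ and $(t',t'+d')$ be consecutive points of a chain, and put $e=\min\{d,d'\}$. The chain condition says that $t'-1\ge t+d-e$. We can therefore follow forward passes from $F_d^{t+d}$ to $F_e^{t+d}$, then stage $e$'s order to $B_e^{t'-1}$, then backward passes to $B_{d'}^{t'-1}$. Reach the first update through stage $0$. After the last update, stay on its stage until $B_d^{T-1}$ and then follow backward passes. This path contains the chain and has no warm-up edge. □

For periodic updates, define the *overhead* and the *load* by

$$\Lambda=\lim_{T\to\infty}\frac{C_T}{T},\qquad \rho=\max_d\frac{c_d}{m_d}.$$

The limit exists by subadditivity over whole periods, and the time per microbatch is $1+\Lambda$. Each row is a chain, so $\Lambda\ge\rho$.

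A chain uses each $t$ at most once. Hence a common window gives $\Lambda=\rho$. For the same reason, PipeTempo with equal costs $c$ has $\Lambda=c$. This equals PipeDream's overhead, although PipeTempo takes about $\log S$ optimizer steps per microbatch instead of $S$.

**Choosing compatible windows.** We also allow a minimum window $m\ge1$. This is a natural variant, since PipeTempo's authors report that the last stage's batch can be too small.

**Proposition 2** (Power-of-two windows)**.** *Let*

$$\boxed{\hat m_d=2^{\lceil\log_2\max\{m,d\}\rceil}.}$$

*For all costs and depths, these windows give $\Lambda\le2\max_d c_d/\hat m_d$.*

*Proof.* It suffices to show that consecutive chain points $(t,t+d)$ and $(t',t'+d')$ have $t'-t\ge\hat m_d/2$. If $\hat m_{d'}\ge\hat m_d$, then $t'-t$ is a positive multiple of $\hat m_d$. Otherwise $d>\hat m_d/2$ and $d'\le\hat m_{d'}$, so

$$t'-t>d-d'>\hat m_d/2-\hat m_{d'}.$$

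Both $t'-t$ and $\hat m_d/2$ are multiples of $\hat m_{d'}$, which gives the claim. □

Since $\hat m_d\ge d$, staleness is still at most one update and two weight versions still suffice (Anonymous, 2026, Proposition 1). The convergence theorem of that paper allows arbitrary fixed windows, so it applies as well.

## 4 Theory

Without rounding, a step is amortized over about $\sqrt{m_d}/2$ microbatches instead of $m_d$.

**Theorem 1** (Square-root law; Proof in Appendix A)**.**

*(i) Equal loads. If $m_d=\max\{1,d\}$ and $c_d=\rho m_d$, then as $S\to\infty$,*

$$\boxed{\Lambda=(2+o(1))\,\rho\sqrt S.}$$

*(ii) Equal costs. If $m_d=\max\{m,d\}$ and $c_d=c$, then as $m\to\infty$, uniformly over $S\ge m+m^{2/3}$,*

$$\boxed{\Lambda=(2+o(1))\,\frac{c}{\sqrt m}.}$$

*(iii) Arbitrary costs. If $m_d=\max\{1,d\}$, then $\Lambda\le C\max_d c_d/\sqrt{m_d}$ for an absolute constant $C$.*

Part (i) describes a pipeline whose optimizer resources are allocated in proportion to update frequency, so that all stages have the same average workload. By monotonicity, this is the worst case among all costs with load $\rho$. In part (ii), giving every stage the window $m$ would perform more updates and lower the overhead to $c/m$.

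Staggering the stages does not help. The theorem remains true when each stage with window $d$ has an arbitrary phase.

The effect is visible at realistic depths. Rows $d<d'$ have $(d'-d+\gcd(d,d'))/(dd')$ incomparable pairs per microbatch, namely those with $0\le t-t'\le d'-d$. Deleting the lighter point of each such pair leaves a chain. For $S=16$ and equal loads, rows 12 to 15 alone give

$$\Lambda\ge\left(4-\tfrac{11}{15}-\tfrac{6}{14}-\tfrac{2}{13}\right)\rho>2.68\,\rho.$$

*Proof sketch.* Seen from a random time, the updates near row $n$ resemble a Poisson process of intensity $1/n$. Concatenating its longest chains gives the lower bound. The upper bound needs more, because a chain can move among rows and seek out rare arithmetic coincidences. We first remove a few updates whose rows have many small factors or share too much with nearby rows. The remaining updates depend on mostly disjoint sets of large primes. The van den Berg–Kesten–Reimer inequality then shows that unusually dense segments cannot occur often along one chain. □

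## 5 The Zero-Delay Reference

We now make optimizer steps free and forbid staleness. For $t\in U_d$, every $F_d^j$ with $j\ge t$ must wait for every $B_d^i$ with $i<t$. With PipeTempo's windows, this computes exactly its zero-delay reference.

The passes keep their durations, but we allow any execution order and any number of GPUs. Assume that $S\ge2$ and that stage $0$ updates after every microbatch, and put

$$D(t)=\max\{d:t\in U_d\}.$$

The *slowdown* is the lower limit of the optimal time per microbatch. A full pipeline has slowdown $1$, and processing one microbatch at a time has slowdown $S$.

**Theorem 2** (Price of zero delay)**.**

*(i) The optimal time for $T$ microbatches is $S+\sum_{t=1}^{T-1}(1+D(t))$. One GPU and one weight version per stage attain it.*

*(ii) With PipeTempo's windows, the slowdown as $S\to\infty$ is*

$$\boxed{\Theta\!\left(\frac{S}{(\log S)^{\mathcal E}(\log\log S)^{3/2}}\right),\qquad \mathcal E=1-\frac{1+\log\log2}{\log2}=0.086\ldots}$$

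*No choice of phases reduces it.*

*(iii) Among all schedules, periodic or not, whose windows at stage $d$ have length at most $\max\{1,d\}$, the least slowdown is*

$$\boxed{J+\frac{S}{2^J}\le\log_2S+1,\qquad J=\lfloor\log_2S\rfloor.}$$

*It is attained by rounding PipeTempo's windows down to powers of two.*

*Proof.* (i) Let $\theta_t$ be the start of $F_0^t$. Then $B_d^{t-1}$ ends no earlier than $\theta_{t-1}+1+db$, and $F_d^t$ starts no later than $\theta_t-df$. Taking $d=D(t)$ gives

$$\theta_t-\theta_{t-1}\ge1+D(t). \tag{1}$$

The time before $\theta_0$ and after $\theta_{T-1}$ totals at least $S$.

For attainment, take equality in (1) and let no microbatch wait once it has started. At stage $d$, microbatch $t$ then occupies the intervals $\theta_t-df+[0,f)$ and $\theta_t+d-df+[f,1)$. The $\theta_t$ differ by nonzero integers, so no two of these intervals overlap. By (1), every update occurs with no microbatch in flight at its stage.

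(ii) The slowdown is one plus the mean of $D(t)$, the largest divisor of $t$ below $S$. Ford (2008, Corollary 2) proved that the integers with a divisor in $(x,2x]$ have density

$$q(x)=\Theta\big((\log x)^{-\mathcal E}(\log\log x)^{-3/2}\big).$$

The mean of $D$ is at least $xq(x)$ for $x=(S-1)/2$. It is at most $2\sqrt S+\sum_x2xq(x)$, where $x$ runs over the numbers $S/2,S/4,\dots$ that are at least $\sqrt S$. Both bounds have the stated order.

With arbitrary phases, $\{t:D(t)\ge d\}$ is a union of one residue class for each modulus $d,\dots,S-1$. Rogers' theorem says that such a union has least density when all the residues are zero (Halberstam & Roth, 1966, pp. 242–244). Summing over $d$ proves the claim about phases.

(iii) With $m_d=2^{\lfloor\log_2d\rfloor}$ for $d\ge1$, we have $D(t)\ge d$ exactly when $m_d\mid t$. The slowdown is then $1+\sum_{d=1}^{S-1}1/m_d=J+S/2^J$.

For the lower bound, let $\Phi(\ell)$ be the least sum of $D$ over $\ell-1$ consecutive positive integers, so $\Phi(1)=0$. For $2\le\ell\le S$, one of these integers belongs to $U_{\ell-1}$. Splitting there gives the mergesort recurrence

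$$\Phi(\ell)\ge\ell-1+\min_{1\le a<\ell}\big(\Phi(a)+\Phi(\ell-a)\big).$$

It follows that $\Phi(\ell)\ge j\ell-2^j+1$ for every integer $j\ge0$. This is clear for $j=0$ or $\ell=1$, and otherwise follows from the recurrence and the case $j-1$.

By (i), a window of length $\ell$ at stage $S-1$ thus contributes time at least

$$\ell+(S-1)+\Phi(\ell)\ge(j+1)\ell+S-2^j.$$

Average the cases $j=J$ and $j=J+1$ with weights $2-S/2^J$ and $S/2^J-1$. The result is $(J+S/2^J)\ell$. Summing over windows completes the proof. □

## 6 Conclusion

The running time of a stagewise schedule depends on how its windows divide one another, as well as on their lengths. Consecutive windows can amplify optimizer time by $(2+o(1))\sqrt S$, and they make zero-delay execution nearly sequential. Changing each window by less than a factor of two reduces these costs to a constant and a logarithm.

Our model assumes equal pass times across stages, and Theorem 1 assumes the ordered 1F1B execution that PipeTempo specifies. Its $o(1)$ terms are not useful numerical estimates at small depth. We report no experiments and make no claim about how rounding affects validation loss.

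## A Proof of the square-root law

**Theorem 1 (detailed statement).** *Let row $d\ge1$ contain the points $(t,t+d)$ with $t\equiv a_d\pmod d$, for arbitrary phases $a_d$. For every $\epsilon>0$ there is an $n_0$, independent of the phases and of $S$, such that:*

*(a) with weight $\sqrt d$ on the rows $n_0\le d<S$ and zero elsewhere, $\Lambda\le2+\epsilon$;*

*(b) for $n\ge n_0$, with weight $1$ on the rows $|d-n|\le n^{3/5}$ and zero elsewhere, $\Lambda\ge(2-\epsilon)/\sqrt n$.*

**Deduction of parts (i)–(iii).** The overhead is monotone and subadditive in the weights.

- For (i), the rows below $n_0$ contribute at most $n_0\rho$, and the others have weight at most $\rho\sqrt S\sqrt d$. Apply (a), and apply (b) with $n=S-\lceil S^{2/3}\rceil$.
- For (ii), the rows below $m$ update together and contribute at most $c/m$. The others have weight at most $c\sqrt{d/m}$. Apply (a), and apply (b) with $n=m+\lfloor m^{2/3}/2\rfloor$.
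- For (iii), use (a) with $\epsilon=1$ and bound each row below $n_0$ by its own load. This gives $C=n_0+3$.

**Known results used.**

*Longest chains.* Let $L(A)$ be the length of the longest chain of a unit-intensity Poisson process in a rectangle of area $A$. Then $L(A)/\sqrt A\to2$ in probability (Logan & Shepp, 1977; Vershik & Kerov, 1977). For each $\epsilon>0$, there is a $c>0$ such that $\Pr[L(A)\ge(2+\epsilon)\sqrt A]\le e^{-c\sqrt A}$ for large $A$ (Seppäläinen, 1998).

*Poisson approximation* (Arratia et al., 1989, Theorem 2). Suppose that each indicator $X_\alpha$ is independent of the family of indicators outside a neighborhood of $\alpha$. Let $b_1$ be the sum of $\mathbb EX_\alpha\,\mathbb EX_{\alpha'}$ over neighboring pairs, including $\alpha=\alpha'$. Let $b_2$ be the sum of $\mathbb E[X_\alpha X_{\alpha'}]$ over distinct neighboring pairs. Then $(X_\alpha)$ is within total variation $O(b_1+b_2)$ of independent Poisson variables with the same means.

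*Disjoint occurrence* (Reimer, 2000). In a finite product probability space, the probability that events $E_1,\dots,E_r$ are forced by the values on pairwise disjoint sets of coordinates is at most $\prod_i\Pr[E_i]$.

**Conventions.** Let $n$ be large, and put

$$k=\lceil\log n\rceil,\quad h=\lceil\sqrt n\rceil,\quad K=k^3\lceil n^{1/100}\rceil,\quad W=Kh,\quad y=k^{1000},\quad\beta=10^{-5}.$$

Let $N$ be uniform modulo $\mathcal L=\operatorname{lcm}(1,\dots,2n)$. A site $(u,v)\in\mathbb Z^2$ lies on row $d=n+v-u$, and is *occupied* if $N+u\equiv a_d\pmod d$. This is the update pattern seen from $(N,N+n)$.

We work inside $[0,2W]^2$. There every row has $d=n+O(W)$ and at most one occupied site. A square of side $x$ meets fewer than $2x$ consecutive rows, so any two of them have gcd below $2x$.

An event is *negligible* if its probability is $O(n^{-A})$ for every fixed $A$. All estimates are uniform in the phases.

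Condition on the residues of $N$ modulo some divisors of $\mathcal L$ with product $M$. Then $N\bmod d$ is uniform on a residue class modulo some divisor of $\gcd(d,M)$. For a set $I$ of consecutive sites on row $d$, the conditional probability therefore satisfies

$$\left|\Pr[I\text{ contains an occupied site}]-\frac{|I|}{d}\right|\le\frac{\gcd(d,M)}{d}. \tag{2}$$

Call a prime *large* if it exceeds $y$. Let $Q$ be the part of $\mathcal L$ composed of the other primes. A row is *regular* if $\gcd(d,Q)\le n^{1/8}$. Write $\gcd_+(d,M)$ for the part of $\gcd(d,M)$ composed of large primes. For a regular row,

$$\gcd(d,QM)\le n^{1/8}\,{\gcd}_+(d,M).$$

A row has at most $\omega=\lfloor\log(2n)/\log y\rfloor$ large prime factors, counted with multiplicity. Note that $\omega=o(k)$ and $k^\omega\le(2n)^{1/1000}$.

**Irregular rows.** The next two lemmas select a maximal family of nearly independent events and then bound what remains, in the manner of Erdős & Tetali (1990).

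**Lemma 1.** *Any $x\ge n^{1/4}$ consecutive rows include at most $xn^{-5\beta}$ irregular ones. Outside a negligible event, every chain of occupied sites in $[0,W]^2$ has $O(Kn^{-\beta})$ points on irregular rows.*

*Proof.* An irregular row has a divisor $g\in(n^{1/8},yn^{1/8}]$ with no large prime factor. Each such $g$ divides at most $2x/g$ of the rows. With $\eta=1/2000$, Rankin's trick gives

$$\sum_g\frac1g\le n^{-\eta/8}\prod_{p\le y}(1-p^{\eta-1})^{-1}\le n^{-\eta/8}e^{O(y^\eta)}=n^{-1/16000+o(1)}.$$

This proves the first claim.

Fix an integer $r$ and a square of side $x=\lceil n^{1/2+2\beta}\rceil$. Call a sequence of at most $r$ irregular rows meeting the square *admissible* if each has gcd at most $n^{3/4}$ with the product $M$ of its predecessors. Such an $M$ has $n^{o(1)}$ divisors. By (2), the conditional occupation probabilities of all admissible next rows sum to at most

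$$\frac2n\Bigg(2x^2n^{-5\beta}+\sum_{g\mid M,\ g\le n^{3/4}}g\Big(\frac{2x}{g}+1\Big)\Bigg)=O(n^{-\beta}).$$

So an admissible sequence of $r$ rows, all occupied in the square, exists with probability $O(n^{-r\beta})$.

If none exists, take a maximal occupied admissible sequence, with product $M$. Every irregular row occupied in the square then has $\gcd(d,M)>n^{3/4}>2x$. Each divisor of $M$ of this size divides at most one row of the square. Hence there are $n^{o(1)}\le n^\beta$ such rows.

Since $r$ is arbitrary, this holds for all squares of a tiling outside a negligible event. A chain meets $O(W/x)=O(Kn^{-2\beta})$ of the squares. □

**Rows with common factors.** A *block* is a square of side $w=2k^3h$ with lower corner in $h\mathbb Z^2\cap[0,W]^2$. A set of regular rows is *separated* if each member $d$ has $\gcd_+(d,M)\le n^{1/8}$, where $M$ is the product of the other members.

By (2), a regular row with $\gcd_+(d,M)\le n^{1/8}$ is occupied in a given block with conditional probability at most $2w/n$. Summed over the rows of the block, this is at most

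$$4w^2/n\le k^7. \tag{3}$$

**Lemma 2.** *Outside a negligible event, one can delete at most $(2n)^{1/500}$ rows so that, in every block, the remaining occupied regular rows are separated.*

*Proof.* Fix an integer $r$. We build a list of occupied regular rows in at most $r$ rounds, adding at most $\omega+1$ rows per round. Let $M$ be the product of the current list. It has fewer than $k^2$ large prime divisors, so $\gcd_+(d,M)$ takes at most $k^{2\omega}\le(2n)^{1/500}$ values as $d$ varies.

At the start of a round, delete all rows with $\gcd_+(d,M)>n^{5/8}$. This includes all listed rows. Since $n^{5/8}>4W$, each value of $\gcd_+$ accounts for at most one deleted row. If every block is now separated, stop.

Otherwise, some block contains an undeleted occupied regular row $d$ that violates separation. At most $\omega$ other such rows suffice to witness the violation, since $d$ has at most $\omega$ large prime factors. Call a row *tied* if its $\gcd_+$ with the current $M$ exceeds $n^{1/8}$. Append the witnesses one at a time, for as long as neither $d$ nor any unlisted witness is tied. This must stop, because $d$ is tied once all witnesses are listed. Then append one tied unlisted row, either $d$ or a witness, and end the round.

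Just before it is appended, this last row has

$$n^{1/8}<{\gcd}_+(\cdot,M)\le n^{2/3}. \tag{4}$$

Indeed, if it is the first row of the round, its value is at most $n^{5/8}$. Otherwise it was untied one step earlier, and one step multiplies its value by at most $2w$.

A round is thus described by a block, at most $\omega$ untied rows, and one row satisfying (4). These conditions involve only the rows, not $N$. For each value $g$ in (4), the conditional occupation probabilities of the possible last rows sum, by (2), to at most

$$\Big(\frac{2w}{g}+1\Big)\frac{2(w+gn^{1/8})}{n}\le n^{-1/8+o(1)}.$$

Combining this with (3), the sum over all descriptions of one round, given the earlier rounds, is at most

$$(K+1)^2\,(\omega+1)k^{7\omega}\,k^{2\omega}\,n^{-1/8+o(1)}\le n^{0.02+0.009-0.125+o(1)}\le n^{-1/11}.$$

A union bound over descriptions shows that $r$ rounds are completed with probability at most $n^{-r/11}$. Since $r$ is arbitrary, the lemma follows. □

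**Lemma 3.** *Outside a negligible event, every separated set of rows occupied in one block has fewer than $2k$ members that share a large prime with another member.*

*Proof.* Join two members if they share a large prime. If $2k$ members are not isolated, this graph contains a forest with $k$ edges and at most $2k$ vertices. List each tree starting from its root. This gives a separated sequence with at most $k$ roots and exactly $k$ rows that share a large prime with an earlier row.

We take a union bound over such sequences. By (3), a root contributes at most $k^7$. For any other row, there are at most $2k\omega\le k^2$ choices of prime and then at most $2w/y$ choices of row. It therefore contributes at most $k^9/y$. There are at most $2\cdot4^k$ patterns of roots and other rows. The total over all blocks is at most $2(K+1)^2(4k^{16}/y)^k$, which is negligible. □

**The local Poisson limit.** Given $N\bmod Q$, the residues of $N$ modulo the maximal powers of the large primes in $\mathcal L$ are independent. These are the coordinates of our product space. A row depends only on the coordinates of the primes dividing it.

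**Lemma 4.** *Condition on any value of $N\bmod Q$, and fix a square of side $\ell=kh$. Its occupied sites on regular rows can be coupled with a Poisson process of intensity $1/n$ in the square so that, except with probability $O(k^{-990})$, the two sets are order-isomorphic and corresponding points differ by at most $2n^{1/3}$ in each coordinate.*

*Proof.* Cut the square into a grid of cells with integer sides between $n^{1/3}$ and $2n^{1/3}$. Take one occupation indicator for each pair of a regular row and a cell. Two indicators are neighbors if their rows are equal or share a large prime.

At most $8\ell^2/g^2$ ordered pairs of distinct rows are both divisible by $g$, and none are if $g>2\ell$. Hence $O(\ell^2/y)$ pairs share a large prime, and

$$\sum_{d\ne d'}\gcd(d,d')=O(\ell^2\log n).$$

By (2), a row is occupied in the square with probability at most $2\ell/n$. Two distinct rows are both occupied with probability at most

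$$\frac{2\ell}{n}\cdot\frac{2\big(\ell+n^{1/8}\gcd(d,d')\big)}{n}.$$

Indicators on the same row exclude one another. Therefore

$$b_1+b_2=O\!\left(\frac{\ell^4}{n^2y}+\frac{\ell^3n^{1/8}\log n}{n^2}\right)=O(k^{-990}).$$

By (2) and the first claim of Lemma 1, a cell of area $A$ has mean count $(A/n)(1+O(n^{-5\beta}))$. Replacing these means by $A/n$ costs $O(k^2n^{-5\beta})$ in total variation. We can thus couple the two processes so that all cell counts agree, except with probability $O(k^{-990})$.

Two Poisson points lie in the same horizontal or vertical strip of cells with probability $O(k^4n^{1/3}/\ell)$. If no two do, the cells determine the order of both sets. □

**Long chains.** The *span* of a chain is the increase in $u+v$ from its first point to its last.

**Lemma 5.** *Fix $0<\epsilon<1/10$. Outside a negligible event, every chain of $K$ occupied sites in $[0,W]^2$ has span at least $(1-2\epsilon)Kh$.*

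*Proof.* For $z\in h\mathbb Z^2$ lying in a block, let $E_z$ be the event that the triangle

$$z+\{(u,v):u,v\ge0,\ u+v\le(1-\epsilon)kh+2h\}$$

contains a chain of $k$ occupied sites on regular rows. Under the coupling of Lemma 4, this gives a Poisson chain of $k$ points in one of at most $k$ rectangles $z+[0,ih]\times[0,jh]$ with $i+j=\lceil(1-\epsilon)k\rceil+5$. Each rectangle has expected count at most $(1-\epsilon/2)^2k^2/4$. The tail bound for $L(A)$ gives

$$\Pr[E_z\mid N\bmod Q]\le O(k^{-990})+ke^{-\Omega(k)}\le k^{-900}.$$

A block contains $4k^6$ grid points. By Reimer's inequality, the probability that $k$ events $E_z$ from one block occur disjointly, with repetitions allowed, is at most $(4k^6\cdot k^{-900})^k$. This remains negligible after summing over blocks. Exclude this event and those of Lemmas 1–3.

Take a chain of $K$ sites, and remove its points on irregular or deleted rows. By Lemmas 1 and 2, only $o(K)$ points are lost. Divide the rest into $(1-o(1))K/k^3$ groups of $k^3$ consecutive points, discarding any remainder.

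Consider a group with span below $k^3h$. It lies in one block, so its rows are separated. Divide it into $k^2$ segments of $k$ consecutive points. By Lemma 3, fewer than $2k$ segments contain a row that shares a large prime with another row of the group. Among the other segments, each with span below $(1-\epsilon)kh$ forces an event $E_z$, where $z$ is its first point rounded down to the grid. These segments use disjoint sets of large primes, so there are fewer than $k$ of them.

Every group therefore has span at least $(k^2-3k)(1-\epsilon)kh$. Summing over the groups proves the lemma. □

**Proof of part (a).** Fix $\epsilon<1/10$. Call the site $(t,t+n)$ *exceptional* if $N=t$ belongs to the event excluded in Lemma 5. For $n\ge n_0$, with $n_0$ large, the exceptional values of $t$ form a periodic set of density at most $n^{-3}$.

Cut any chain with $1\le t<T$ greedily into pieces. A piece that starts at a point $p$ on row $n$ continues for as long as it stays in $p+[0,W]^2$ and has at most $K$ points, with $K$ and $W$ evaluated at $n$. Its weight is at most $K\sqrt{n+W}\le n$.

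Suppose that $p$ is not exceptional and that the next piece starts at $p'$. Either $p'$ lies outside the square, or the piece has $K$ points and Lemma 5 applies. In both cases $\|p'-p\|_1\ge(1-2\epsilon)Kh$. For large $n_0$, the piece's weight is then at most $(1+3\epsilon)\|p'-p\|_1$.

These distances sum to at most $2T+S$. Pieces with exceptional starting points, together with the final piece, weigh at most $T\sum_{n\ge n_0}n^{-2}+O_S(1)$. Hence

$$\Lambda\le2(1+3\epsilon)+\frac1{n_0-1}.$$

Decreasing $\epsilon$ and enlarging $n_0$ proves (a). □

**Proof of part (b).** Let $\ell=kh$, and consider the half-open squares of side $\ell$ with lower corners $(N+i\ell,\,N+n+i\ell)$ for $i\ge0$. They meet only rows with $|d-n|<\ell\le n^{3/5}$, and chains in successive squares concatenate.

Each $N+i\ell$ is uniform modulo $\mathcal L$. By Lemma 4 and the limit $L(A)/\sqrt A\to2$, the longest chain in each square has expected length at least $(2-o(1))k$. The overhead does not depend on the starting time $N$, so

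$$\Lambda\ge\frac{(2-o(1))k}{kh}=\frac{2-o(1)}{\sqrt n}.\qquad\square$$
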